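# Inapproximability of Measurement Selection in Discrete-Time Epidemic Spread Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing tests, under a budget, to optimize the Bayesian Cramér–Rao bound on the infection rate $\beta$ and recovery rate $\delta$ of a discrete-time networked SIR model with sampling step $h$. Ye, Paré and Sundaram gave greedy guarantees for this problem that hold up to a numerical integration error. We show that this error cannot be removed in general. Unless P = NP, no polynomial-time algorithm always attains a $2^{-c_0n}$ fraction of the optimal A- or D-optimality gain on $n$-node networks, for some constant $c_0>0$. This holds for one fixed prior, under which $h\delta$ is close to one, and a budget of a single test. We then show that the error can be made exponentially small in polynomial time if $h\delta\le 1/2$. This second result assumes fixed Beta priors with integer parameters and an infection rate that stays inverse-polynomially below its admissible limit.

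## 1 Introduction

The rates that drive an epidemic are usually inferred from virus and antibody tests, and a limited supply of tests forces a choice of where and when to use them. Ye, Paré and Sundaram [1] formalized this choice for a networked SIR model as the Parameter Estimation Measurement Selection (PEMS) problem. Its objective is the trace or the log-determinant of the Bayesian Cramér–Rao Lower Bound (BCRLB). They proved NP-hardness by a reduction from knapsack. They also showed that a greedy algorithm attains a $\frac12(1-e^{-1})$ fraction of the optimal log-determinant gain, less a term proportional to the error made in integrating over the prior.

These results suggest that PEMS is easy to approximate. Knapsack has an approximation scheme, the information matrices are $2\times2$, and the integrals are over a rectangle in the plane. We show that the integrals can nevertheless hide all the difficulty of satisfiability. The deterministic SIR recursion can extract many bits from $\beta$ and evaluate a Boolean formula on them. We also give a condition on the sampling step that rules out this behavior.

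### Related Work

The closest work is [1], and we know of no earlier inapproximability result for PEMS. Algorithms for budgeted experimental design (e.g., [2]) take the information matrices as input, so they do not address the integration step.

Hardness is known for infection probabilities and forecasts in stochastic network epidemics [3, 4], for surveillance in such models [5], and for the value of information in graphical models [6]. Sensor selection for Kalman filtering admits no constant-factor approximation unless P = NP [7]. In these problems the number of uncertain quantities grows with the instance. In PEMS the dynamics are deterministic, the initial state is known, and only two real numbers are uncertain.

Our proofs borrow several ideas. Hiding a witness in the digits of a real variable goes back to work on the complexity of maximization and integration [8]. Composing folds to obtain exponentially many oscillations is the tent-map construction, used for neural networks in [9]. Restoring logic levels at every stage of a circuit follows von Neumann [10]. Our positive result is guided by the nonexpansiveness of monotone subhomogeneous maps in Thompson's metric [11], although the SIR recursion is not monotone.

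### Contributions

First, we show that PEMS is NP-hard to approximate within a factor exponential in the number of nodes (Theorem 4.1). For the log-determinant gain, any constant-factor guarantee must carry an additive loss of $\Omega(n)$ unless P = NP. This is consistent with the theorems of [1], which are conditional on the integration error. It shows that their additive terms cannot be made negligible by any polynomial-time algorithm. The hard instances satisfy the modeling assumptions of [1], but lie near their boundary and involve large constants.

Next, we show that polynomially many integration points give exponentially small error when $h\delta\le1/2$, for fixed integer-parameter Beta priors and an inverse-polynomial margin in the infection rate (Theorem 5.1). The hard instances meet every hypothesis of this theorem except $h\delta\le 1/2$.

### Notation and Terminology

We write $\|A\|_\infty$ for the largest row sum of a nonnegative matrix. The space $\ell^1$ consists of absolutely summable complex sequences indexed by $\mathbb Z$, with norm $\|\cdot\|$ and unit vectors $e_j$. The *value* of $y\in\ell^1$ is $y[0]$, and its *residual* is $\sum_{j\ne0}|y[j]|$. Numerical inputs are rational and written in binary, except that time horizons are written in unary.

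## 2 Model of the Epidemic Network

Let $A\in\mathbb R_{\ge0}^{n\times n}$ be the weight matrix of a directed graph, where $a_{ij}$ is the weight of the edge from $j$ to $i$. With $f_i[k]\triangleq h\beta(Ax[k])_i$, the susceptible, infected and recovered fractions at node $i$ obey

$$
\begin{aligned}
s_i[k+1]&=s_i[k](1-f_i[k]),\\
x_i[k+1]&=(1-h\delta)x_i[k]+s_i[k]f_i[k],\\
r_i[k+1]&=r_i[k]+h\delta x_i[k].
\end{aligned}\tag{1}
$$

The matrix $A$, the step $h>0$ and the initial state are known. The parameter $\theta=(\beta,\delta)$ has a prior density supported on a closed rectangle $\Theta\subset(0,\infty)^2$. Every state is a polynomial in $\theta$, so it is also defined for complex $\theta$.

## 3 Preliminaries

We use the assumptions of [1].

**Assumption 3.1.** Each node has $s_i[0]\in(0,1]$, $x_i[0]=1-s_i[0]$ and $r_i[0]=0$. On $\Theta$, we have $h\delta<1$ and $h\beta\|A\|_\infty<1$.

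For $\theta\in\Theta$, the three states of a node are then nonnegative and sum to one, and $s_i[k]>0$. Whether $x_i[k]$ or $r_i[k]$ vanishes does not depend on $\theta\in\Theta$ [1, Lemma 3.5]. We call $\sigma\triangleq1-\max_\Theta h\beta\|A\|_\infty$ the *margin*.

A *batch* $y$ consists of $N_y$ independent Bernoulli tests of one state $\lambda\in\{x_i[k],r_i[k]\}$, with $t_1\le k\le t_2$. It has a cost $c(y)>0$ and an expected Fisher information

$$
H_y=N_y\,\mathbb E_\theta\!\left[\frac{\nabla\lambda\,\nabla\lambda^\top}{\lambda(1-\lambda)}\right],\tag{2}
$$

which is taken to be zero if $\lambda$ vanishes. Let $F_p\succ0$ be the Fisher information of the prior. The BCRLB of a set $\mathcal Y$ of batches is $\bar C(\mathcal Y)=(F_p+\sum_{y\in\mathcal Y}H_y)^{-1}$. Define $f_a(\mathcal Y)\triangleq\operatorname{tr}\bar C(\mathcal Y)$ and the *gains*

$$
f_{Pa}(\mathcal Y)\triangleq f_a(\emptyset)-f_a(\mathcal Y),\qquad 
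f_{Pd}(\mathcal Y)\triangleq\ln\det\bar C(\emptyset)-\ln\det\bar C(\mathcal Y).
$$

**Problem 3.2 (PEMS).** Given the model, the prior, a list of batches and a budget $B$, maximize $f_P\in\{f_{Pa},f_{Pd}\}$ over sets of batches of total cost at most $B$.

A star denotes an optimal value. Maximizing $f_{Pa}$ is equivalent to minimizing $f_a$, although the approximation ratios differ.

If $f_{Pd}$ can be evaluated within $\varepsilon/2$, the greedy solution $\mathcal Y_g$ of [1, Theorem 5.4] satisfies

$$
f_{Pd}(\mathcal Y_g)\ge\tfrac12(1-e^{-1})f_{Pd}^\star-\Big(\frac{B}{\min_yc(y)}+\frac32\Big)\varepsilon.\tag{3}
$$

Theorem 5.7 of [1] gives a similar bound for $f_{Pa}$ with an instance-dependent ratio.

## 4 Measurement Selection with a Large Sampling Step

### 4.1 Complexity of the PEMS Problem

Our main result is the following. Its proof is completed in Section 7.4 in the Appendix.

**Theorem 4.1.** *There are constants $c_0,\omega>0$ with the following property. Let $h=1$, and let $\beta$ and $\delta$ have independent Beta$(3,3)$ priors rescaled to $[1-\omega/2,1]$ and $[1-\omega,1-\omega/2]$, respectively. Consider PEMS instances satisfying Assumption 3.1 that have an acyclic graph of in-degree at most three, one initially infected node, $t_1=t_2\le n$, and margin at least $1/(10n)$. Unless* P = NP, *no polynomial-time algorithm achieves any one of the following guarantees on all such instances.*

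*(a) $f_P(\mathcal Y)\ge2^{-c_0n}f_P^\star$, for either gain. This holds even if the budget buys one test and only two tests are affordable.*

*(b) $f_{Pd}(\mathcal Y)\ge\alpha f_{Pd}^\star-c_0\alpha^2n$, for a fixed $\alpha\in(0,1]$.*

*(c) $f_{Pa}(\mathcal Y)\ge\alpha f_{Pa}^\star-c_0\alpha^2$, for a fixed $\alpha\in(0,1]$.*

*(d) $f_a(\mathcal Y)\le2^{c_0n}f_a^\star$.*

The construction uses one effect. When $h\beta$ and $h\delta$ are near one, infection moves along a unit-weight path as a short pulse. A pulse of size $v/m$ removes that fraction of the susceptibles at each node it visits. After $m$ nodes, a large pulse traveling one step behind it has been multiplied by about $e^{-v}$. Thus a small signal controls a large one, which provides both negation and amplification.

### 4.2 Computing with Infection Pulses

In this section $h=1$ and $A=(1-\sigma)\bar A$, where $\|\bar A\|_\infty=1$. All edge weights refer to $\bar A$. Put $b\triangleq(1-\sigma)\beta$ and $q\triangleq1-\delta$. On $\ell^1$, define

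$$
\mathcal N(f)[j]\triangleq f[j]\prod_{i<j}(1-f[i]),\qquad 
\mathcal Q_q(f)[j]\triangleq\sum_{i\le j}q^{j-i}f[i].
$$

Extend trajectories by zero to negative times. By (1), a node that is initially uninfected satisfies

$$
x_i[k+1]=\Big(\mathcal Q_q\,\mathcal N\Big(b\sum_j\bar a_{ij}x_j\Big)\Big)[k].\tag{4}
$$

For $\|f\|,\|f'\|\le K$, bounding $\mathcal N$ and its partial derivatives gives

$$
\|\mathcal N(f)\|\le e^K\|f\|,\qquad \|\mathcal N(f)-\mathcal N(f')\|\le(1+K)e^K\|f-f'\|.\tag{5}
$$

Hence, for $|q|\le1/2$, the map in (4) is Lipschitz on bounded sets, jointly in $b$, $q$ and the input trajectories.

We assign *reading times* to certain nodes. The *profile* of a node $i$ read at time $t$ is the sequence $j\mapsto x_i[t+j]$. The value and residual of a node are those of its profile.

The *clock* is a unit-weight path $p_0\to p_1\to\cdots$, in which $p_t$ is read at time $t$. We set $x_{p_0}[0]=1/2$, and no other node is initially infected. The next lemma is proved in Section 7.1.

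**Lemma 4.2.** *For each $\tau\in(0,1/10]$ there is $\omega_0>0$ such that the following hold for all $b\in[1-\omega_0,1)$, $q\in(0,\omega_0]$ and $t\ge0$.*

*(a) Node $p_t$ has value $b^t/2$ and residual at most $\tau/4$.*

*(b) Complex perturbations of $b$ and $q$ of size at most $d$ move its profile by at most $4(t+1)e^{4\tau t}d$, provided that this quantity is at most $\tau/4$.*

**Definition 4.3.** A *gate* of length $m$ has one or two input nodes with a common reading time $t$, and a coefficient $w_i>0$ for each input. It consists of a unit-weight path of $m$ new nodes. The first of these receives an edge of weight $w_i/m$ from each input and an edge of weight $1/2$ from $p_{t+1}$. The last is the output, and is read at time $t+m+1$.

Suppose that $b=1$, $q=0$, the clock profile is $2ae_0$, and the input profiles are $y_i$. By (4), the output profile is $\mathcal N^m(g/m+ae_1)$ with index $1$ shifted to $0$, where $g=\sum_iw_iy_i$. The following estimate is proved in Section 7.2.

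**Lemma 4.4.** *For each $K\ge1$ there are $C,\nu_0,m_0>0$ with the following property. Let $g\in\ell^1$ have value $v$ within $1/4$ of $[0,K]$ and residual at most $\nu\le\nu_0$. For $a\in[0,1/4]$ and $m\ge m_0$, the sequence $y=\mathcal N^m(g/m+ae_1)$ satisfies*

$$
|y[1]-ae^{-v}|\le C(\nu+1/m),\qquad\sum_{j\ne1}|y[j]|\le C/m.
$$

A gate therefore approximates the function $a\exp(-\sum_iw_iu_i)$ of its input values $u_i$. Its residual can be made much smaller than that of its inputs, which prevents errors from accumulating.

We combine gates into six types of *block*, each testing one or two conditions.

| Block | Conditions |
|---|---|
| START | $u>0.375$ |
| FOLD | $u>0.02$ and $u<0.09$ |
| POS | $u>0.06$ |
| NEG | $u<0.04$ |
| OR | $u_1+u_2>0.06$ |
| AND | $u_1>0.06$ and $u_2>0.06$ |

Let $z$ be a large integer. For a condition comparing a quantity $\ell$ with a threshold $\vartheta$, define the penalties

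$$
P_{\ell>\vartheta}\triangleq\lceil e^{z\vartheta}\rceil\cdot ae^{-z\ell},\qquad P_{\ell<\vartheta}\triangleq z\cdot a\exp(-P_{\ell>\vartheta}).\tag{6}
$$

The *ideal output* of a block is $\Psi\triangleq a\exp(-\sum P)$, with the sum taken over its conditions. This expression is a tree of at most four gates on at most three levels, and the block is the corresponding network.

Let $\Delta$ be a large multiple of three. If the block inputs are read at time $t$, we choose the gate lengths so that the root, its children and its grandchildren are read at $t+\Delta$, $t+2\Delta/3$ and $t+\Delta/3$, respectively. Each gate reads either only block inputs or only other gates, so its inputs have a common reading time.

A real value is *off* if it is at most $0.01$, and *on* if it is at least $0.1$. A condition holds or fails *clearly* if $|\ell-\vartheta|\ge0.01$. The next lemma is proved in Section 7.3.

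**Lemma 4.5.** *There are constants $z,\Delta$ and $\kappa,\nu,\tau>0$, with $\tau\le\nu\le0.004$ and $\tau\le1/(1000\Delta)$, for which all row sums in a block are at most one and the following holds. Suppose that*

- *$|b-1|,|q|\le\tau$;*
- *for a single $a\in[0,1/4]$, every clock node feeding the block has profile within $\tau$ of $2ae_0$;*
- *every input has residual at most $\nu$ and value within $\kappa$ of $[0,1]$.*

*Then the output has residual at most $\nu/2$. Moreover:*

*(a) For real data with input values in $[0,1]$, the output is off if some condition clearly fails.*

*(b) For such data, the output is on if all conditions clearly hold and $a\ge1/9$.*

*(c) For complex data, if the input value of a* FOLD *block is within $\kappa$ of $[0,0.01]$, then so is its output value.*

Parts (a) and (c) hold however much the clock has decayed. This lets us use a prior that does not depend on the instance.

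### 4.3 Encoding a Formula in the Fisher Information

Fix the constants of Lemma 4.5 and a positive rational $\omega\le\min\{\omega_0,\tau/(4\Delta)\}$, where $\omega_0$ comes from Lemma 4.2. This determines the prior in Theorem 4.1.

Let $\varphi$ be a nonempty 3-CNF formula on $n_\varphi$ variables, with three distinct variables in each clause. Some assignment then falsifies $\varphi$. We build the following network.

1. **Digits.** Feed a clock node $p_D$ into START, and call the output value $u_1$. Feed $u_i$ into FOLD to obtain $u_{i+1}$, for $i=1,\dots,n_\varphi$.
2. **Formula.** Represent the two literals of variable $i$ by POS and NEG applied to $u_i$. Evaluate $\varphi$ using OR and AND, inserting POS blocks as delays to align reading times. Call the final node the *flag*.
3. **Amplifier.** Pass the flag through $M$ successive FOLD blocks. Let $U$ be the last value and $T-1$ its reading time.
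4. **Readout.** Add a node $\mathrm{out}$ with edges of weight $2^{-M}$ from the last FOLD output and from $p_{T-1}$.

Let $S$ be the number of blocks in steps 1 and 2, which is polynomial in the size of $\varphi$. Set

$$
M=C_1S,\qquad D=(S+M)\Delta,\qquad\sigma=\frac1{20D},
$$

where $C_1$ is a large integer constant chosen below. The clock ends at $p_{2D}$. Then $D\le2M\Delta$, $T\le2D+1\le n$ and $n=\Theta(M)$. The graph is acyclic and has in-degree at most three.

We assume that $S$ is sufficiently large, since small formulas can be solved directly. In particular, $b\ge1-\omega$ on $\Theta$.

For $\theta\in\Theta$, every block satisfies the hypotheses of Lemma 4.5. Indeed, take $a=b^t/4$ for a block whose inputs are read at time $t$. By Lemma 4.2(a), its clock profiles are within $\tau/4+\Delta\omega/2\le\tau/2$ of $2ae_0$. The residual bounds pass from block to block by induction.

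**Proposition 4.6.** *Let $H$ be the matrix (2) for one test of $x_{\mathrm{out}}[T]$. If $\varphi$ is satisfiable, then $H_{11}\ge2^{M/2}$. Otherwise, $\operatorname{tr}H\le2^{-M/2}$.*

*Proof.* Write $X=x_{\mathrm{out}}[T]$. In (4), inputs before time $T-1$ contribute at most $2^{-M}\nu$ to $X$. The input at time $T-1$ contributes $2^{-M}b(U+b^{T-1}/2)$ times a factor in $[1-\nu,1]$. Since $\nu,\omega\le0.004$, we have on $\Theta$

$$
\big|2^MX-U-b^{T-1}/2\big|\le0.02,\qquad 2^{-M}b^T/4\le X\le2^{1-M}.\tag{7}
$$

First, suppose that $\varphi$ is satisfiable. Fix $\delta$ in its support, and let

$$
I\triangleq\{\beta>0:2/3\le b^D\le5/6\}\subseteq\Big[1-\frac1D,\ 1-\frac1{20D}\Big].
$$

On $I$, the prior density of $\beta$ is $\Omega(D^{-2})$, and every block has $a\ge b^{2D}/4\ge1/9$.

Call a closed subinterval of $I$ a *crossing* for a node if its value is off at one endpoint and on at the other. The input of START runs from $1/3$ to $5/12$ on $I$, so $I$ is a crossing for $u_1$.

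Consider a crossing for the input $u$ of a FOLD block. Move inward from the off endpoint until $u$ first equals $0.03$. Also move inward from the on endpoint until $u$ first equals $0.08$. This gives two disjoint intervals, with $u\le0.03$ throughout the first and $u\ge0.08$ throughout the second. By Lemma 4.5(a)–(b), both are crossings for the output of the block.

Apply this splitting to $u_1,\dots,u_{n_\varphi}$ in turn. For every assignment, it gives a point of $I$ at which $u_i\ge0.08$ for the true variables and $u_i\le0.03$ for the false ones. At that point, true literals are on and false literals are off. The flag is therefore on if the assignment satisfies $\varphi$, and off otherwise.

Both kinds of assignment exist, so the flag has a crossing. Splitting $M$ more times gives $2^M$ disjoint crossings for $U$. Since $b^{T-1}/2$ has total variation at most $1/2$, (7) yields

$$
\int_I|\partial_\beta X|\,d\beta\ge2^{-M}\big(2^M(0.09-0.04)-\tfrac12\big)\ge0.04.
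$$

Using $X\le2^{1-M}$, the density bound and the Cauchy–Schwarz inequality, and then averaging over $\delta$, we obtain $H_{11}=\Omega(2^M/D^2)\ge2^{M/2}$.

Next, suppose that $\varphi$ is unsatisfiable, and fix any $\theta\in\Theta$. Declare variable $i$ true exactly when $u_i>0.05$. By Lemma 4.5(a), every false literal is off. Some clause has only false literals, so the flag is off.

We bound $\nabla X$ by perturbing each coordinate of $\theta$ by a complex number of modulus at most $d\triangleq2^{-M/8}$. Put

$$
d'\triangleq4(2D+1)e^{8\tau D}d\le4(2D+1)e^{0.016M}2^{-M/8}.
$$

This tends to zero as $M$ grows, so by Lemma 4.2(b) every clock profile moves by at most $d'$.

Blocks have constant size. By (4)–(5), they have a common Lipschitz constant $\Lambda\ge1$ for perturbations of size at most $1/4$ in their parameters, clock profiles and input profiles. Choose $C_1$ so that $\Lambda^S\le e^{0.016M}$. Then $\Lambda^Sd'$ also tends to zero, and by induction over the blocks it bounds the movement of the flag's profile.

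For large $M$, the perturbed flag thus has value within $\kappa$ of $[0,0.01]$ and residual at most $\nu$. The perturbed parameters and clock profiles still satisfy the hypotheses of Lemma 4.5. By part (c) of that lemma, the same two bounds hold after every block of the amplifier.

It follows from (4)–(5) that $|X|=O(2^{-M})$ on the whole complex polydisc of radius $d$. Cauchy's estimate gives $|\nabla X(\theta)|=O(2^{-M}/d)$. Finally, $b^{-T}\le e^{2\omega T}\le e^{M/100}$, so (7) implies

$$
\frac{|\nabla X|^2}{X(1-X)}=O\big(2^{-3M/4}e^{M/100}\big)\le2^{-M/2}.
$$

This holds uniformly on $\Theta$, and taking the expectation finishes the proof. ∎

**Remark 4.7.** The flag takes the value $0.05$ somewhere on $\Theta$ if $\varphi$ is satisfiable, and never exceeds $0.01$ otherwise. It is therefore also NP-hard to decide whether any $\theta\in\Theta$ fits one exact measurement, even with the network and initial state known.

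## 5 Measurement Selection with a Small Sampling Step

We now give conditions under which the integration error in (3) can be made negligible.

**Theorem 5.1.** *Fix a prior that is a product of two Beta densities with integer parameters at least three, rescaled to a rational rectangle $\Theta\subset(0,\infty)^2$. Suppose that Assumption 3.1 holds and that $h\delta\le1/2$ on $\Theta$. Let $N=\sum_yN_y$ and $\varepsilon\in(0,1/2)$. Then both gains can be evaluated within $\varepsilon/2$, for every set of batches, using*

$$
O\Big(t_2^{12}\,\sigma^{-6}\log^2\frac{Nt_2}{\sigma\varepsilon}\Big)
$$

*integration points. The running time is polynomial in the input length, $1/\sigma$ and $\log(1/\varepsilon)$.*

The simulations in [1] use priors of this form and have $h\delta\le0.4$. Moreover, halving $h$ in any model that satisfies Assumption 3.1 gives a model with $h\delta<1/2$ and $\sigma>1/2$. We have not tried to optimize the exponents.

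The proof tracks the cumulative infections $\xi_i\triangleq x_i+r_i=1-s_i$. In this section let $T=t_2\ge1$, $\eta=h\delta$ and $q=1-\eta$. Define

$$
(\Gamma g)[t]\triangleq\eta\sum_{0\le u<t}q^{t-u-1}g[u].
$$

Since $r_i[t+1]=qr_i[t]+\eta\xi_i[t]$, we have $r_i=\Gamma\xi_i$. Fix a node $i$, drop its index, and put $g[t]=h\beta(A\xi[t])_i$ and $w[t]=1/(1-f[t])$. Then

$$
f=g-\Gamma g,\qquad(\Gamma g)[t]=\eta\sum_{u<t}f[u],\qquad s[k]\Big(\prod_{t<k}w[t]-1\Big)=s[0]-s[k]\le\xi[k].\tag{8}
$$

The next lemma says that, to first order, a node does not amplify relative errors in its neighbors' cumulative infections.

**Lemma 5.2.** *If $\eta\le1/2$ and $|v[t]|\le g[t]$ for all $t<k$, then*

$$
s[k]\,\Big|\sum_{t<k}w[t]\,(v-\Gamma v)[t]\Big|\le\xi[k].
$$

*Proof.* Let $o[t]=w[t]-1=w[t]f[t]\ge f[t]$. The sum equals $\sum_{u<k}K[u]v[u]$, where

$$
K[u]=q^{k-1-u}+o[u]-L[u],\qquad L[u]\triangleq\eta\sum_{u<t<k}q^{t-u-1}o[t].
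$$

Thus $|K[u]|\le K[u]+2L[u]$. By (8),

$$
\sum_uK[u]g[u]=\sum_to[t],\qquad\sum_uL[u]g[u]=\sum_to[t](\Gamma g)[t]\le\eta\sum_{u<t}o[u]o[t].
$$

Since $2\eta\le1$, we obtain

$$
\sum_u|K[u]|g[u]\le\sum_to[t]+\sum_{u<t}o[u]o[t]\le\prod_{t<k}(1+o[t])-1.
$$

The last relation in (8) completes the proof. ∎

**Lemma 5.3.** *Let $\theta\in\Theta$ satisfy $h\delta\le1/2$, and put $\rho=\sigma^3/(300T^6)$. Suppose that complex parameters satisfy $|\tilde\beta/\beta-1|\le\rho$ and $|\tilde\delta/\delta-1|\le\rho$. Then $|\tilde\lambda-\lambda|\le\lambda/10$ for every $\lambda\in\{s_i[k],x_i[k],r_i[k]\}$ with $k\le T$, where tildes denote perturbed quantities.*

*Proof.* We show by induction that $|\tilde\xi_i[k]-\xi_i[k]|\le E_k\xi_i[k]$ for all $i$, where $E_k=8kT^2\rho/\sigma$. This is clear for $k=0$. Assume it for times before $k$, and fix a node.

With $E=E_{k-1}+2\rho\le1$, we have $|\tilde g-g|\le Eg$ at those times. Since $\eta\le q$, we also have $|\tilde q/q-1|\le\rho$. The coefficients of $\tilde\Gamma$ therefore have relative error at most $(1+\rho)^T-1\le2T\rho$. As $\Gamma g\le g$, it follows that

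$$
\tilde f-f=(\tilde g-g)-\Gamma(\tilde g-g)+\zeta,\qquad|\zeta|\le4T\rho\,g.\tag{9}
$$

In particular, $|\tilde f-f|\le(2E+4T\rho)g\le(24T^3\rho/\sigma)g$.

Let $W=\sum_{t<k}w[t]g[t]$. Since $w\le1/\sigma$ and $g\le1$, we have $W\le T/\sigma$. By (8), $g[t]\le\sum_{u\le t}f[u]\le\prod_{u<k}w[u]-1$, so also $s[k]W\le(T/\sigma)\xi[k]$. Hence $Z\triangleq\sum_{t<k}w[t]\,|\tilde f[t]-f[t]|$ satisfies

$$
Z\le\frac{24T^4\rho}{\sigma^2}\le\frac{0.08}{T},\qquad 
s[k]Z^2\le\frac{576T^8\rho^2}{\sigma^4}\xi[k]\le\frac{2T^2\rho}{\sigma}\xi[k].
$$

Now expand the identity

$$
\tilde s[k]=s[k]\prod_{t<k}\big(1-w[t](\tilde f[t]-f[t])\big).\tag{10}
$$

We bound the linear terms using (9) and Lemma 5.2. The higher-order terms total at most $s[k](e^Z-1-Z)\le s[k]Z^2$. This gives

$$
|\tilde\xi[k]-\xi[k]|\le\Big(E+\frac{4T^2\rho}{\sigma}+\frac{2T^2\rho}{\sigma}\Big)\xi[k]\le E_k\xi[k],
$$

which completes the induction.

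By (10), every susceptible fraction has relative error at most $e^{0.08/T}-1$. The updates for $x$ and $r$ in (1) are sums of products of nonnegative quantities. Each step therefore multiplies one plus their largest relative error by at most $(1+\rho)e^{0.08/T}$. After $T$ steps, the relative error is at most $e^{T\rho+0.08}-1<1/10$. ∎

*Proof of Theorem 5.1.* Fix a nonvanishing measured state $\lambda$ and a point $\theta\in\Theta$. Since $1-\lambda$ is the sum of the other two states, Lemma 5.3 gives

$$
|\tilde\lambda-\lambda|\le\tfrac1{10}\min\{\lambda,1-\lambda\},\qquad|\tilde\lambda(1-\tilde\lambda)|\ge0.81\,\lambda(1-\lambda).
$$

Let $R$ be $\rho/2$ times the smallest coordinate of any point of $\Theta$. The prior density agrees with a polynomial on $\Theta$. By Cauchy's estimate, each entry of the integrand in (2), multiplied by this polynomial, is holomorphic and $O(\rho^{-2})$ on the polydisc of radius $R$ about $\theta$.

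Divide $\Theta$ into $O(\rho^{-2})$ cells with sides at most $R/2$, and use the $\ell\times\ell$ Gauss–Legendre rule on each cell. Truncating the Taylor series at the cell center to degree less than $\ell$ in each variable leaves an error of $O(\rho^{-2}4^{-\ell})$ on the cell. The rule has positive weights and is exact for the truncation. Thus every sum $\sum_{y\in\mathcal Y}H_y$ is obtained within $O(N\rho^{-2}4^{-\ell})$.

The functions $\operatorname{tr}J^{-1}$ and $\ln\det J$ are Lipschitz on $\{J:J\succeq F_p/2\}$. Hence $\ell=O(\log(N/(\rho\varepsilon)))$ suffices, which gives the stated number of points.

At each point we evaluate (1) and its derivatives. Each step amplifies rounding errors by at most $2^{\mathrm{poly}}$, and the nonzero denominators $\lambda(1-\lambda)$ are at least $2^{-\mathrm{poly}}$, with polynomials in the input length. Polynomially many bits of working precision therefore suffice. ∎

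## 6 Conclusion

We showed that PEMS is NP-hard to approximate within an exponential factor under the assumptions of [1], although it has only two unknown parameters. For fixed integer-parameter Beta priors and an inverse-polynomial margin, the condition $h\delta\le1/2$ removes the obstruction, and the greedy guarantees of [1] then hold in polynomial time with exponentially small additive error.

We do not know where between $1/2$ and $1$ the transition in $h\delta$ occurs, or whether hardness persists with a constant margin. Our results concern the BCRLB criteria that define PEMS, and not the mean squared error attainable by an estimator.

## 7 Appendix

### 7.1 Proof of Lemma 4.2

The profile $y_t$ of $p_t$ vanishes at negative indices, and satisfies $y_0=\mathcal Q_q(e_0/2)$ and $y_{t+1}=\mathcal Q_q\mathcal N(by_t)$. Hence $y_t[0]=b^t/2$.

We claim that $y_t[j]\le q$ for $j\ge1$. This holds for $t=0$. If $s$ is the susceptible fraction of $p_{t+1}$ at time $t+j$, then by induction

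$$
y_{t+1}[j]=qy_{t+1}[j-1]+sby_t[j]\le q(1-s)+sq=q.
$$

Let $\mu_t$ be the residual of $y_t$. We have $\|y_{t+1}\|=\big(1-\prod_j(1-by_t[j])\big)/(1-q)$. Using $1-u\ge e^{-u/(1-q)}$ for $u\in[0,q]$, we get

$$
\mu_{t+1}\le\frac{q+1-e^{-\mu_t/(1-q)}}{1-q}.
$$

The right-hand side increases with $\mu_t$. At $\mu_t=\tau/4$, it tends to $1-e^{-\tau/4}<\tau/4$ as $q\to0$. Since $\mu_0=q/(2-2q)$, part (a) holds for a sufficiently small $\omega_0\le\tau/4$.

For part (b), consider sequences $f=ue_0+v$ with $v$ supported on positive indices, $\|v\|\le\tau$ and $|1-u|\le1+\tau$. For these, $\mathcal N(f)=ue_0+(1-u)\mathcal N(v)$. By (5), two such sequences satisfy

$$
\|\mathcal N(f)-\mathcal N(f')\|\le(1+\tau e^\tau)|u-u'|+(1+\tau)^2e^\tau\|v-v'\|\le e^{3\tau}\|f-f'\|.
$$

Let $d_t=\|\tilde y_t-y_t\|$, where tildes denote perturbed quantities, and note that $d\le\tau/16$. If $d_t\le\tau/4$, then $by_t$ and $\tilde b\tilde y_t$ are sequences of this kind, at distance at most $d_t+d$. Also, $\|\mathcal Q_{\tilde q}\|\le e^\tau$, $\|\mathcal Q_{\tilde q}-\mathcal Q_q\|\le2d$ and $\|\mathcal N(by_t)\|\le1$. Therefore

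$$
d_{t+1}\le e^{4\tau}(d_t+d)+2d\le e^{4\tau}d_t+4d.
$$

Since $d_0\le d$, part (b) follows by induction. ∎

### 7.2 Proof of Lemma 4.4

Here implied constants depend only on $K$. Let $y_l=\mathcal N^l(g/m+ae_1)$ for $0\le l\le m$, and let $L_l=\sum_{j<0}|y_l[j]|$. Then $L_0\le\nu/m$ and $L_{l+1}\le L_le^{L_l}$. For $\nu\le1/3$, induction gives

$$
L_l\le(\nu/m)e^{2\nu l/m}\le2\nu/m.
$$

Consequently $\prod_{j<0}(1-y_l[j])=e^{O(\nu/m)}$, and so $y_l[0]=(v/m)e^{O(\nu)}$. It follows that

$$
\prod_{j\le0}(1-y_l[j])=\exp\Big(-\frac vm+O\Big(\frac\nu m+\frac1{m^2}\Big)\Big),
$$

and hence

$$
y_l[1]=\Big(a+\frac{g[1]}m\Big)\exp\Big(-\frac{vl}m+O\Big(\nu+\frac1m\Big)\Big).\tag{11}
$$

This proves the first estimate and bounds the entries with $j\le0$.

It remains to bound $R_l=\sum_{j\ge2}|y_l[j]|$. Choose $v_0\in[0,K]$ with $|v-v_0|\le1/4$, and put $a_l=ae^{-v_0l/m}\in[0,1/4]$. For small $\nu_0$ and large $m_0$, (11) gives $y_l[1]=a_l(1+\zeta_l)+O(1/m)$ with $|\zeta_l|\le e^{1/2}-1<1$. Thus

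$$
|1-y_l[1]|\le1-a_l+a_l|\zeta_l|+O(1/m)\le1+O(1/m).
$$

So $R_{l+1}\le R_l\exp(C'/m+R_l)$ for a constant $C'$ depending only on $K$. Decrease $\nu_0$ so that $\nu_0\le e^{-C'-1}$. Since $R_0\le\nu/m$, induction gives $R_l\le(\nu/m)e^{(C'+1)l/m}\le1/m$. ∎

### 7.3 Proof of Lemma 4.5

We choose the constants in the order $z,\kappa,\nu,\Delta,\tau$. All estimates are uniform in $a\in[0,1/4]$.

We begin with the ideal output for real inputs in $[0,1]$. Put $\gamma=e^{-z/100}$. In (6), $P_{\ell>\vartheta}=aE$ with $e^{z(\vartheta-\ell)}\le E\le2e^{z(\vartheta-\ell)}$. Using $ae^{-aY}\le1/Y$ for $Y>0$, we find for large $z$:

- if $\ell\ge\vartheta+0.01$, then $P_{\ell>\vartheta}\le\gamma$ and $P_{\ell<\vartheta}\ge za/2$;
- if $\ell\le\vartheta-0.01$, then $P_{\ell>\vartheta}\ge a/\gamma\ge za/2$ and $P_{\ell<\vartheta}\le z\gamma$.

Thus $\Psi\le ae^{-za/2}\le2/z$ if some condition clearly fails, and $\Psi\ge ae^{-2z\gamma}$ if all conditions clearly hold.

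For FOLD with $u\in[0,0.01]$, the first penalty is $aE$ with $E\ge1/\gamma$. The derivatives of the two penalties have modulus at most $zaE$ and $z^2a$. Since $t^2e^{-t}\le1$ for $t\ge0$,

$$
|\partial_u\Psi|\le ae^{-aE}(zaE+z^2a)\le z/E+z^2/E^2\le z\gamma+z^2\gamma^2.
$$

Fix $z$ large enough that also $2/z\le0.005$, $e^{-2z\gamma}/9\ge0.105$ and $z\gamma+z^2\gamma^2\le1/4$.

Let $K\ge1$ bound the sum of the coefficients of any gate. By compactness, there is $\kappa>0$ with two properties. For inputs within $\kappa$ of $[0,1]$, the argument $\sum_iw_iu_i$ of every ideal gate is within $1/8$ of $[0,K]$. For FOLD, $|\partial_u\Psi|\le1/2$ within $\kappa$ of $[0,0.01]$. The ideal FOLD therefore maps this last neighborhood to within $\kappa/2$ of $[0,0.005]$.

It now suffices to make the actual output have residual at most $\nu/2$ and value within $\epsilon_1\triangleq\min\{\kappa/2,0.005\}$ of $\Psi$.

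First take $b=1$, $q=0$ and clock profiles exactly $2ae_0$. Every gate has length at least $\Delta/3-1$. Apply Lemma 4.4 to the at most three levels, from the inputs to the root. Each gate has residual $O(1/\Delta)$ and value within $O(\nu+1/\Delta)$ of its ideal value, with constants depending only on $K$. For small $\nu$ and large $\Delta$, these bounds also verify the hypotheses of Lemma 4.4 at the next level.

Choose $\nu\le0.004$ and then $\Delta$ so that the final value error is at most $\epsilon_1/2$ and the final residual is at most $\nu/4$. We also require $\Delta/3-1\ge2K$, so that row sums are at most one.

The block is now a fixed composition of maps (4), and so is Lipschitz on bounded sets. For sufficiently small $\tau\le\min\{\nu,1/(1000\Delta)\}$, the permitted changes in $b$, $q$ and the clock profiles move its output by at most $\min\{\epsilon_1/2,\nu/4\}$. ∎

### 7.4 Proof of Theorem 4.1

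We reduce from 3-SAT using the network of Section 4.3, which can be built in polynomial time. Add a node $\mathrm{ref}$ with a single incoming edge, of weight $\bar w\le1$, from $p_{T-1}$. Then $x_{\mathrm{ref}}[T]=\bar wb^T/2$.

The density of $\beta$ vanishes quadratically at $1$, and $(1-\sigma)^T=\Theta(1)$, so $\mathbb E[b^T]=\Theta(T^{-3})$. By (2), a batch of $N$ tests of $x_{\mathrm{ref}}[T]$ has an information matrix whose only nonzero entry is

$$
(H_{\mathrm{ref}})_{11}=\Theta(N\bar w/T).\tag{12}
$$

For our prior, $F_p$ is $160/\omega^2$ times the identity. Diagonalizing $H_y$ shows that, for a single batch,

$$
f_{Pa}(\{y\})=\Theta(\min\{1,\operatorname{tr}H_y\}),\qquad 
L_y\le f_{Pd}(\{y\})\le2L_y,\tag{13}
$$

where $L_y=\ln(1+\omega^2\operatorname{tr}H_y/160)$. If $H_y$ has rank one, then $f_{Pd}(\{y\})=L_y$.

Set $t_1=t_2=T$, and offer one batch for each $x_i[T]$ and each $r_i[T]$. Batches contain one test unless stated otherwise. We call the batches for $x_{\mathrm{out}}[T]$ and $x_{\mathrm{ref}}[T]$ simply $\mathrm{out}$ and $\mathrm{ref}$. In parts (a)–(c), these two cost $1$, all others cost $2$, and $B=1$.

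In each part we show that a selection meeting the guarantee contains $\mathrm{out}$ if and only if $\varphi$ is satisfiable. Since $n=\Theta(M)$, we may take $c_0$ small enough that $c_0n\le M/10$.

**(a)** Take $\bar w=2^{-\lceil M/4\rceil}$. By (12)–(13), either gain of $\mathrm{ref}$ is $\Theta(2^{-M/4}/T)$. By Proposition 4.6, the gain of $\mathrm{out}$ is $\Omega(1)$ if $\varphi$ is satisfiable and $O(2^{-M/2})$ otherwise. In both cases, the worse test attains less than a $2^{-M/10}$ fraction of the optimum.

**(b)** Take $\bar w=1$ and give $\mathrm{ref}$ a batch of $2^{\lceil\alpha M/4\rceil}$ tests. Its gain is $\frac{\alpha M}4\ln2+O(\log M)$.

If $\varphi$ is satisfiable, the guaranteed gain is at least $\frac{\alpha M}2\ln2-\frac{\alpha^2M}{10}-O(1)$, which exceeds the gain of $\mathrm{ref}$. Otherwise, the guaranteed gain is at least $\alpha^2M(\frac{\ln2}4-\frac1{10})-O(\log M)$, which exceeds the gain of $\mathrm{out}$.

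**(c)** If $\varphi$ is satisfiable, the gain of $\mathrm{out}$ is at least a constant $c_1>0$. Take $\bar w=1$ and give $\mathrm{ref}$ a batch of $\lceil c_2\alpha T\rceil$ tests, for a small constant $c_2>0$. For large $M$, its gain lies in $[c_3\alpha,c_1\alpha/2]$, where $c_3>0$. The constants $c_1,c_2,c_3$ do not depend on $\alpha$.

Take $c_0<\min\{c_1,c_3\}/2$. If $\varphi$ is satisfiable, the guaranteed gain exceeds $c_1\alpha/2$, so $\mathrm{out}$ must be chosen. Otherwise it exceeds $c_3\alpha^2/2$, whereas $\mathrm{out}$ gains only $O(2^{-M/2})$.

**(d)** Take $\bar w=1$. Give each of $\mathrm{out}$ and $\mathrm{ref}$ a batch of $2^{\lceil M/2\rceil}$ tests at cost $2$. Let the batch $y_0$ for $r_{p_0}[T]=(1-q^T)/2$ cost $1$, let all other batches cost $4$, and set $B=3$.

A test of $r_{p_0}[T]$ contributes only to the $(2,2)$ entry of the information matrix. Since $q\ge\omega/2$, it contributes at least $2^{-O(n)}$. Differentiating (1) shows that the gradients of all states at time $T$ are at most $2^{O(n)}$, so (7) gives $\operatorname{tr}H_{\mathrm{out}}\le2^{O(n)}$. We can therefore give $y_0$ a batch of $2^{C_2n}$ tests, for an integer constant $C_2$, so that

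$$
(H_{y_0})_{22}\ge2^M+\operatorname{tr}H_{\mathrm{out}}.
$$

Write $J=\bar C(\mathcal Y)^{-1}$. Every selection has $f_a\ge1/J_{11}$. A feasible selection containing $y_0$ has $J_{12}^2\le J_{11}J_{22}/2$, and hence $f_a\le2/J_{11}+2^{1-M}$.

If $\varphi$ is satisfiable, then $\{y_0,\mathrm{out}\}$ achieves $f_a=O(2^{-M})$, while every feasible selection without $\mathrm{out}$ has $f_a=\Omega(T2^{-M/2})$. Otherwise, $\{y_0,\mathrm{ref}\}$ achieves $f_a=O(T2^{-M/2})$, while every feasible selection containing $\mathrm{out}$ has $f_a=\Omega(1)$. Both ratios exceed $2^{M/10}$ for large $M$.

A polynomial-time algorithm with any of the four guarantees would therefore decide 3-SAT. ∎
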